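# The two noise exponents of tomography with unknown angles and shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

In cryo-electron microscopy, a volume is recovered from noisy projections whose directions and positions are both unknown. For centered projections, the number required grows like $\sigma^6$ with the noise level $\sigma$, but at high noise the projections cannot be centered. We show that the problem with unknown shifts has two exponents. For a random volume of bandwidth $K$, given on spherical shells at the Nyquist spacing, the third-order autocorrelation determines the volume. The sample complexity is therefore of order $\sigma^6$ as $\sigma\to\infty$. However, this law takes effect only when $\sigma$ is exponential in a power of $K$. Below that level the sample complexity is $\sigma^8$, up to factors polynomial in $K$, and it is attained by a polynomial-time algorithm. We also prove that the third-order autocorrelation is exponentially ill-conditioned at every compactly supported volume.

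## 1 Introduction

Many imaging methods record numerous noisy copies of one object, each in an unknown pose. In cryo-electron microscopy (cryo-EM), the object is a volume $f:\mathbb R^3\to\mathbb R$. Each copy is a tomographic projection of $f$, taken in an unknown direction and lying at an unknown position in a large image called the micrograph. A basic question is how many projections are needed to recover $f$ up to frequency $K$ when the noise has variance $\sigma^2$.

At moderate noise, the poses can be estimated. For the planar version of the problem, this is done by the method of moments in [7] and by diffusion maps in [12]. Rosen, Cheng and Shkolnisky [20] handle unknown shifts by using an invariant diffusion map to find neighboring projections and an equivariant one to align them. Their reconstructions break down abruptly as the noise grows, and they name cryo-EM as the next target. There, sufficiently noisy projections cannot even be located [16]. This raises the question of what the shifts cost once alignment is impossible.

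In that regime, one works with averages over the poses. Let $\Pi=\mathbb R^2\times\{0\}$. By the Fourier slice theorem, the $m$-th moment of a centered projection is
$$\int_{SO(3)}\hat f(Rk_1)\cdots\hat f(Rk_m)\,dR,\qquad k_i\in\Pi. \tag{1.1}$$
Averaging over shifts retains only the closed polygons, $k_1+\dots+k_m=0$. The restriction of (1.1) to these is the *autocorrelation* $A_m(f)$. Estimating either quantity takes on the order of $\sigma^{2m}$ projections, and the usual way to determine the sample complexity is to find the least $m$ that identifies $f$ [1, 4].

Earlier work falls into two groups. The first, which begins with Kam [17], assumes centered projections. Three moments then determine a generic volume locally [13], and globally in a spherical-shell model [3], which gives the law $\sigma^6$. Without projections, Liu and Moitra [19] obtain bounds that are quasi-polynomial in the bandwidth. The second group keeps the shifts. Bendory, Boumal, Leeb, Levin and Singer [9] found numerical evidence that $A_3$ determines the volume. They also found the inversion ill-conditioned, and suggested that $A_4$ may be needed. Balanov, Bendory and Edidin [2] showed, without projections, that shifts cost at most two orders, which places the sample complexity between $\sigma^6$ and $\sigma^{10}$.

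We show that both observations of [9] are correct, and that the least identifying order gives a misleading answer here. For the random volumes defined in Section 2, the number $N$ of projections required for a fixed small error satisfies
$$K^{-C}\min\{\sigma^8,\ e^{cW}\sigma^6\}\ \le\ N\ \le\ \min\{K^{C}\sigma^8,\ C(K)\sigma^6\}. \tag{1.2}$$
Here $W\asymp K^{q/(q+1)}$, where $q\ge1$ is a parameter of the discretization that may be taken as large as desired.

Three results combine to give (1.2). First, $A_3$ determines almost every volume, through an explicit procedure. The same argument applies to the spherical Bessel basis. Second, up to an error $e^{-cW}$, the autocorrelation $A_3$ carries fewer numbers than there are unknowns, and this yields a lower bound for all estimators. A version of this obstruction holds at every compactly supported volume, with no discretization and no prior. Third, $A_4$ can be inverted by frequency marching with only a constant loss of accuracy per octave. This gives an algorithm whose sample size and running time are polynomial in $K$ and whose noise exponent is optimal for $\sigma\le e^{cW/2}$.

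Section 2 sets up the model. Sections 3, 4 and 5 present the three results in turn, and Section 6 lists open questions. The proofs are in the appendices.

## 2 Volumes, micrographs and autocorrelations

The Fourier transform of a function on the unit ball has Nyquist spacing $\pi$ along rays, and angular bandwidth about $r$ on the sphere of radius $r$. We use a spherical-shell model, as in [3, 4], with these two densities and with bandlimited interpolation between the shells.

Fix an integer $q\ge1$. Split $1,2,3,\dots$ into consecutive *bands* $B_1,B_2,\dots$ with $|B_j|=2j^q+1$, and put
$$I_j=\bigcup_{a\in B_j}\left(\pi a-\tfrac\pi2,\ \pi a+\tfrac\pi2\right],\qquad K_j=\max I_j .$$
Fix also integers $L_j$ such that
$$L_1=1,\quad L_2=2,\quad L_j\le L_{j+1}\le(4L_j+1)/3\ \ (j\ge2),\quad L_j/K_j\to1. \tag{2.1}$$
Constants $c,C>0$ may change from line to line. They depend only on $q$ and $(L_j)$, unless indicated otherwise.

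**Definition 1.** A *volume* with $J$ bands is a real function $f$ whose Fourier transform vanishes unless $|k|\in I_1\cup\dots\cup I_J$, and satisfies
$$\hat f(r\omega)=\sum_{|n|\le j^q}e^{i\xi_{j,n}r}\,G_{j,n}(\omega),\qquad r\in I_j,\quad \omega\in S^2,\quad \xi_{j,n}=\frac{2n}{|B_j|}, \tag{2.2}$$
where $G_{j,n}$ are spherical polynomials of degree at most $L_j$. Its *shells* are the functions $F_a(\omega)=\hat f(\pi a\omega)$.

We write $K=K_J$ and $W=|I_J|$, so that $W\asymp K^{q/(q+1)}$ and $J\asymp K/W$. The shells of a band determine it by a discrete Fourier transform. For $a\in B_j$, the shell $F_a$ is an arbitrary element of the real Hilbert space $\mathcal H_a\subset L^2(S^2)$ of spherical polynomials of degree at most $L_j$ with $F(-\omega)=\overline{F(\omega)}$. This space has dimension $(L_j+1)^2$. Measures on $S^2$ and $SO(3)$ have total mass one.

In a *random volume*, the shells are independent isotropic Gaussian vectors with $\mathbb E\|F_a\|^2=1$. We measure the error band by band, modulo the unavoidable orthogonal ambiguity:
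$$d(\tilde f,f)^2=\min_{R\in O(3)}\ \max_{j\le J}\ \frac1{|B_j|}\sum_{a\in B_j}\|\tilde F_a-F_a\circ R\|^2 .$$

The projections are scattered by a Poisson process, as in [8].

**Definition 2.** Let $(s_p)$ be a Poisson process of unit intensity on a square torus of area $N\ge1$, and let $R_p$ be independent uniform rotations. The *micrograph* consists of the Fourier coefficients
$$y(k)=\sum_pe^{-ik\cdot s_p}\hat f(R_pk)+\sigma\sqrt N\,Z_k,\qquad k\in\tfrac{2\pi}{\sqrt N}\mathbb Z^2,\quad |k|\le K .$$
Here $Z_k=\overline{Z_{-k}}$ are the coefficients of real white noise, so that $\mathbb EZ_kZ_{k'}=1_{k+k'=0}$.

Thus $N$ is the expected number of projections. The *sample complexity* $N_\varepsilon(K,\sigma)$ is the infimum of the $N$ for which some estimator achieves $d(\tilde f,f)\le\varepsilon$ with probability at least $3/4$, over the random volume and its micrograph.

**Theorem 3.** *There is $\varepsilon_0>0$ such that for all large $K$, all $\sigma\ge1$ and all $\varepsilon\in(0,\varepsilon_0]$,*
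$$K^{-C}\min\{\sigma^8,e^{cW}\sigma^6\}\le N_\varepsilon(K,\sigma)\le\min\{(K/\varepsilon)^C\sigma^8,\ C(K,\varepsilon)\sigma^6\}.$$

*Proof.* Combine Theorems 7, 11 and 14 below. ∎

Two lemmas connect micrographs to autocorrelations. The first concerns the smoothed periodogram of Brillinger and Rosenblatt [10]. Call a closed polygon *$w$-regular* if every proper nonempty partial sum of its sides is longer than $4w$, and every side length lies in some $I_j$, at distance more than $w$ from the endpoints.

**Lemma 4.** *Let $m\in\{3,4\}$, $\sigma\ge1$, $w\le1$ and $w^2N\ge C$, and suppose that $\|F_a\|\le K$ for all $a$. At any $w$-regular polygon, $A_m(f)$ has an estimator, computable in time polynomial in $N$, with mean squared error at most $K^C(w^2+w^{-6}\sigma^{2m}/N)$.*

*Proof.* See Appendix B.1. ∎

The second lemma adapts the moment bounds of [1, 4] to overlapping projections. Let $\delta_m(f,f')$ be the supremum of $|A_m(f)-A_m(f')|$ over polygons with sides of length at most $K$.

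**Lemma 5.** *Suppose that $|\hat f|,|\hat f'|\le H$, where $H\ge1$, and that $\sigma\ge CKH$. The total variation distance between the laws of the two micrographs satisfies*
$$\mathrm{TV}^2\le N(CKH)^8\Big(\sigma^{-8}+\sum_{m\le3}\sigma^{-2m}\delta_m(f,f')^2\Big).$$

*Proof.* See Appendix B.2. ∎

## 3 Reconstruction from the third-order autocorrelation

For functions $u_i$ on $S^2$ and unit vectors $\omega_i\in\Pi$, put
$$T(u_1,\dots,u_m)(\omega_1,\dots,\omega_m)=\int_{SO(3)}\prod_iu_i(R\omega_i)\,dR .$$
Since the reflection in $\Pi$ fixes every $\omega_i$, the integral may equally be taken over $O(3)$. Hence $T$ is $O(3)$-invariant, and it is real on shells.

Centered projections reveal $T$ on three shells in all coplanar directions. With shifts, the three radii dictate the directions, since the triangle must close. The missing directions can nevertheless be recovered, because dilating a triangle changes its side lengths and leaves its angles fixed.

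**Proposition 6.** *Let $j'\in\{j,j+1\}$. The functions $T(F_a,F_{a'},F_b)$, for $a,a'\in B_j$ and $b\in B_{j'}$, depend linearly on the values of $A_3(f)$ at finitely many fixed triangles. These triangles are $w$-regular for some $w>0$, and have side lengths in $I_j\times I_j\times I_{j'}$.*

*Proof.* See Appendix C.1. ∎

The bands can now be recovered one after another.

**Theorem 7.** *For every $J$ there are a finite set of triangles and a reconstruction procedure with the following property. For almost every volume $f$ there is $C(f)<\infty$ such that, given $A_3(f)$ at these triangles to accuracy $\eta\le1/C(f)$, the procedure returns $\tilde f$ with $d(\tilde f,f)\le C(f)\eta$. Consequently, $N_\varepsilon(K,\sigma)\le C(K,\varepsilon)\sigma^6$ for large $K$ and $\sigma\ge1$.*

*Proof.* See Appendix C.2. ∎

The uniqueness suggested by the experiments of [9] also holds in the customary spherical Bessel basis. Let $z_{\ell s}$ be the positive zeros of the spherical Bessel function $\mathrm j_\ell$.

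**Proposition 8.** *For large $K$, consider the real functions whose Fourier transform is supported in $|k|\le K$ and has the form*
$$\hat f(r\omega)=\sum_{z_{\ell s}\le K}\mathrm j_\ell(z_{\ell s}r/K)\,Y_{\ell s}(\omega),$$
*where $Y_{\ell s}$ is a spherical harmonic of degree $\ell$. Within this space, $A_3(f)$ determines almost every $f$ up to $O(3)$.*

*Proof.* See Appendix C.3. ∎

## 4 Instability of the third-order autocorrelation

Proposition 6 is an extrapolation. We now show that no method can extract the same information stably. The top band has dimension
$$D=|B_J|(L_J+1)^2=(1+o(1))K^2W/\pi .$$

**Proposition 9.** *Let $K$ be large, and fix the bands below the top one. There are at most $0.9D$ real linear functions of the top band, and $O(KW^2)$ real polynomials in it of degree at most three, with the following property. Let $f,f'$ have the given lower bands, and all shells of norm at most $K$. If each of these functions differs by at most $\tau$ between $f$ and $f'$, then*
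$$\delta_1(f,f')=0,\qquad \delta_2(f,f')\le C(K)\tau,\qquad \delta_3(f,f')\le e^{-cW}+C(K)\tau .$$

*Proof.* See Appendix D.1. ∎

The linear functions leave a tenth of the coordinates undetermined. The remaining polynomials are too few to locate them.

**Lemma 10.** *There is an absolute constant $\varepsilon_1>0$ such that the following holds for large $n$ and $m\le n/\log n$. Let $\Psi:\mathbb R^n\to\mathbb R^m$ be a polynomial map of degree at most three, whose differential has rank $m$ somewhere. Suppose that a measurable set $E$ meets each fiber of $\Psi$ within a union of $2^n$ balls of radius $\varepsilon_1\sqrt n$. Then $E$ has standard Gaussian measure at most $1/4$.*

*Proof.* See Appendix D.2. ∎

**Theorem 11.** *There is $\varepsilon_0>0$ such that $N_{\varepsilon_0}(K,\sigma)\ge K^{-C}\min\{\sigma^8,e^{cW}\sigma^6\}$ for large $K$. This holds even if the estimator is told all bands but the top one.*

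*Proof.* See Appendix D.3. ∎

The obstruction does not come from the discretization or from the prior. Let $\mathbb B$ be the unit ball, and let $\mathcal L$ be the orthogonal projection onto the frequencies $|k|\le K$.

**Theorem 12.** *Let $K$ be large and $\varepsilon\in[1/K,1]$. For every real $f\in L^2(\mathbb B)$ with $\|f\|\le1$ there are real $f_0,f_1\in L^2(\mathbb B)$, at distance $\varepsilon$ from $f$, such that $\delta_m(f_0,f_1)\le e^{-cK}$ for $m\le3$, while*
$$\|\mathcal L(f_0-f_1\circ\gamma)\|\ge\varepsilon/20\quad\text{for every isometry }\gamma\text{ of }\mathbb R^3 .$$

*Proof.* See Appendix D.4. ∎

## 5 Reconstruction from the fourth-order autocorrelation

A shell of index about $M$ has order $M^2$ coefficients, and it belongs to order $M^3$ quadruples of shells. We use this surplus for frequency marching, a scheme applied to centered data in [3, 6, 19]. There are order $\log K$ steps, so a polynomial bound requires that each step lose only a constant factor.

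Fix a closed planar quadrilateral with no two sides parallel, and with side lengths $\alpha_1<\alpha_2<\alpha_3<\alpha_4=1$. Choose $\theta>0$ so small that the intervals $[\alpha_i,(1+\theta)\alpha_i]$ are disjoint. We also require that no two sides become parallel as the lengths vary over these intervals with one diagonal held fixed. At scale $M$, put
$$S_i=\mathbb Z\cap(\alpha_iM,(1+\theta)\alpha_iM],\qquad i=1,\dots,4 .$$
After dilation, each $\mathbf a\in S_1\times\dots\times S_4$ determines a quadrilateral with sides $\pi a_i\omega_i$. Let $T_{\mathbf a}$ denote $T$ evaluated at these directions. The value of $A_4(f)$ at this quadrilateral is $T_{\mathbf a}(F_{a_1},\dots,F_{a_4})$.

For $b\in S_i$, let $\Phi_{i,b}$ be the linear map on $\mathcal H_b$ that sends $v$ to the list of these values over all $\mathbf a$ with $a_i=b$, with $v$ in place of $F_b$.

**Proposition 13.** *For large $M$, with probability at least $1-M^{-5}$, a random volume satisfies*
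$$c\|v\|\le\|\Phi_{i,b}v\|\le C\|v\|\qquad\text{for all }i\le4,\ b\in S_i,\ v\in\mathcal H_b .$$

*Proof.* See Appendix E.1. ∎

Here we regard the random shells as defined for all indices. The lower bound for $i=4$ allows us to solve for the new shells. The upper bounds for $i\le3$ control the error inherited from the old ones.

> **Algorithm 1. Reconstruction from a micrograph**
>
> **Input:** A micrograph, and a constant number $J_0$ of initial bands.
>
> 1. Estimate the required values of $A_3$ and $A_4$ by Lemma 4.
> 2. Recover the first $J_0$ bands by Theorem 7, and set $M=\max B_{J_0}$.
> 3. For each shell $b\in S_4$ of the volume, form $\Phi_{4,b}$ from the current estimates. Find $\tilde F_b$ by a least-squares fit to the estimated values of $A_4$.
> 4. Replace $M$ by $(1+\theta)M$. If any shells remain, return to Step 3.

**Theorem 14.** *For every $\delta>0$ there are $J_0$ and $K_0$ such that, if $K\ge K_0$, $\sigma\ge1$, $0<\varepsilon\le1$ and $N\ge(K/\varepsilon)^C\sigma^8$, then Algorithm 1 achieves $d(\tilde f,f)\le\varepsilon$ with probability at least $1-\delta$. The exponent $C$ does not depend on $\delta$. The number of arithmetic operations is polynomial in $N$ and $K$.*

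*Proof.* See Appendix E.2. ∎

## 6 Summary and future work

We determined the noise exponent of tomography with unknown angles and shifts in two regimes. For a fixed bandwidth it is six, as for centered projections. For noise levels up to $e^{cW}$, and up to factors polynomial in the bandwidth, it is eight, and an efficient algorithm attains it.

The powers of $K$ in the two sides of Theorem 3 do not match, and we have not bounded $C(K,\varepsilon)$, so the crossover is located only from below. Theorem 14 uses the Gaussian prior and the discretization (2.2). Extending it to random perturbations of a compactly supported volume would give the counterpart of Theorem 12. Our positions are uniform over the micrograph, whereas the shifts in [20] are bounded. It would be interesting to find how the crossover depends on the range of the shifts.

## Appendix A. Background

### A.1 Spherical harmonics

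Let $\mathcal Y_\ell$ be the space of complex harmonic homogeneous polynomials of degree $\ell$. On the cone $\{k\in\mathbb C^3:k\cdot k=0\}$, every homogeneous polynomial of degree $\ell$ agrees with exactly one element of $\mathcal Y_\ell$. The substitution $k=(1-t^2,i(1+t^2),2t)$ identifies $\mathcal Y_\ell$ with the polynomials in $t$ of degree at most $2\ell$, and it respects products on the cone.

Put $\zeta=(1,i,0)/2$, so that $(\cos\phi,\sin\phi,0)=e^{-i\phi}\zeta+e^{i\phi}\bar\zeta$. The multiples of the vectors $R\zeta$ fill the cone. Hence the pairing
$$[Y,Y']=\int_{SO(3)}Y(R\zeta)\,Y'(R\bar\zeta)\,dR \tag{A.1}$$
satisfies $[Y,\bar Y]>0$ for $Y\ne0$, and is nondegenerate on $\mathcal Y_\ell$.

Let $v=\sum_{\ell\le L}v_\ell$ with $v_\ell\in\mathcal Y_\ell$. The addition formula gives $\|v\|_\infty\le(L+1)\|v\|$ and
$$\int v(R\omega)\overline{v(R\omega')}\,dR=\sum_\ell\|v_\ell\|^2P_\ell(\omega\cdot\omega'). \tag{A.2}$$
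A random shell of degree $L$ has covariance $\kappa_L(\omega\cdot\omega')$, where
$$\kappa_L=(L+1)^{-2}\sum_{\ell\le L}(2\ell+1)P_\ell=P_L^{(1,0)}/(L+1).$$
By [22, Theorem 7.32.2],
$$|\kappa_L(\cos\vartheta)|\le C\begin{cases}(1+L\vartheta)^{-3/2},&\vartheta\le\pi/2,\\ L^{-1}(1+L(\pi-\vartheta))^{-1/2},&\vartheta\ge\pi/2.\end{cases} \tag{A.3}$$
In particular, $\int_{S^2}|\kappa_L|\le CL^{-3/2}$. If $L/M\to\rho$, then $P_L(\cos(\vartheta/M))$ and $\kappa_L(\cos(\vartheta/M))$ converge, locally uniformly in $\vartheta$, to the Fourier transforms of the uniform laws on the circle and on the disc of radius $\rho$, respectively [22, Theorem 8.1.1].

### A.2 Polynomials and matrices in Gaussian variables

Let $P\ne0$ be a real polynomial of degree at most $k$ in a standard Gaussian vector $x\in\mathbb R^n$. Then
$$\mathbb P(|P|\le t\|P\|_2)\le Ck\,t^{1/k},\qquad |P(x)|^2\le2^k(4/3)^{n/2}e^{|x|^2/3}\|P\|_2^2. \tag{A.4}$$
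The first inequality is due to Carbery and Wright [11]. The second follows from the Hermite expansion, Cauchy–Schwarz, and Mehler's formula with parameter $1/2$. We also use Bézout's bound: a square polynomial system has at most as many nondegenerate solutions as the product of its degrees.

Write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$, with the operator norm inside. Suppose that $p\ge2$, and that all dimensions and index ranges are at most $e^p$. For independent random matrices $Y_a$, symmetrization and the noncommutative Khintchine inequality give
$$\Big\|\sum_a(Y_a-\mathbb EY_a)\Big\|_{L^p}\le C\sqrt p\,\Big(\sum_a\|Y_a\|_{L^p}^2\Big)^{1/2}. \tag{A.5}$$
For independent standard Gaussian vectors $g^1,g^2,g^3$ and fixed matrices $X_{\mu_1\mu_2\mu_3}$, the iterated form of that inequality [15, 5] gives
$$\Big\|\sum g^1_{\mu_1}g^2_{\mu_2}g^3_{\mu_3}X_{\mu_1\mu_2\mu_3}\Big\|_{L^{2p}}\le Cp^{3/2}\max_{U\subset\{1,2,3\}}\|X_U\|. \tag{A.6}$$
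Here $X_U$ is the block matrix with block rows indexed by $(\mu_i)_{i\in U}$ and block columns indexed by the remaining $\mu_i$.

## Appendix B. Proofs for Section 2

### B.1 Proof of Lemma 4

By Campbell's formula, the joint cumulants of the micrograph are
$$\operatorname{cum}(y(k_1),\dots,y(k_n))=N\big(A_n(f)(k_1,\dots,k_n)+\sigma^21_{n=2}\big)$$
when $\sum k_i=0$, and they vanish otherwise. Let $\mathcal N$ be the set of closed lattice polygons whose sides lie within $w$ of the given ones, so that $|\mathcal N|\asymp(w^2N)^{m-1}$. The estimator is the real part of
$$\frac1{N|\mathcal N|}\sum_{\mathcal N}y(k_1)\cdots y(k_m).$$
No proper partial sum vanishes on $\mathcal N$. Hence the mean of this expression is the average of $A_m(f)$ over $\mathcal N$. Inside a band, $|\hat f|$ and $|\nabla\hat f|$ are at most $K^C$, so the bias is at most $K^Cw$.

The variance is a sum over pairs of polygons and over partitions of their $2m$ sides. By regularity, only partitions in which every block meets both polygons contribute. Such a partition has $b\le m$ blocks, and its product of cumulants is at most $K^CN^b\sigma^{2m}$. Given the first polygon, the blocks impose one vector equation on each of $b$ disjoint sets of sides of the second. Thus at most $C(w^2N)^{2m-1-b}$ pairs contribute. Dividing by $N^2|\mathcal N|^2$ gives at most $K^C\sigma^{2m}w^{2-2b}/N$. ∎

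### B.2 Proof of Lemma 5

In an orthonormal basis, the micrograph is $Y=\sum_p\varphi_p+\sigma Z$, where $(\varphi_p)$ is a Poisson process of shifted projections. Let $\nu,\nu'$ be its intensity measures under $f,f'$, and let $\mathbb E_t$ refer to the intensity $(1-t)\nu+t\nu'$. For $0\le\chi\le1$, differentiating the Poisson series and then shifting the Gaussian gives
$$\begin{aligned}\frac d{dt}\mathbb E_t\chi(Y)&=\int\mathbb E_t[\chi(Y+\varphi)-\chi(Y)]\,d(\nu'-\nu)(\varphi)\\&=\mathbb E_t\Big[\chi(Y)\int\big(e^{\langle Z,\varphi\rangle/\sigma-\|\varphi\|^2/2\sigma^2}-1\big)\,d(\nu'-\nu)(\varphi)\Big].\end{aligned}$$
The integrands at $\varphi$ and $\varphi'$ in the last line have covariance $e^{\langle\varphi,\varphi'\rangle/\sigma^2}-1$. By Cauchy–Schwarz,
$$\mathrm{TV}^2\le\sum_{m\ge1}\frac1{m!\,\sigma^{2m}}\Big\|\int\varphi^{\otimes m}\,d(\nu'-\nu)\Big\|^2 .$$
The squared norm equals $N^{2-m}\sum|A_m(f)-A_m(f')|^2$, summed over closed lattice polygons. It is therefore at most $N(CK^2)^{m-1}\delta_m^2$. For $m\ge4$, use $\delta_m\le2H^m$ and sum the series. ∎

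## Appendix C. Proofs for Section 3

### C.1 Proof of Proposition 6

Let $\Omega$ be the nonempty open set of side lengths $r=(r_1,r_2,r_3)$ of nondegenerate triangles in the interior of $I_j\times I_j\times I_{j'}$. By (2.2),
$$A_3(f)=\sum_{\mathbf n}e^{i\langle\xi_{\mathbf n},r\rangle}\,T_{\mathbf n}(\omega(r)),\qquad T_{\mathbf n}=T(G_{j,n_1},G_{j,n_2},G_{j',n_3}). \tag{C.1}$$
The vectors $\xi_{\mathbf n}\in\mathbb R^3$ are distinct, and each $T_{\mathbf n}$ is a trigonometric polynomial of bounded degree in two angles of the triangle.

We claim that (C.1) is injective as a linear function of an arbitrary such family $(T_{\mathbf n})$. Suppose that it vanishes on $\Omega$. For almost every $r$, the numbers $\langle\xi_{\mathbf n},r\rangle$ are distinct. Replace $r$ by $tr$, with $t$ near $1$. The angles do not change, so the linear independence of exponentials in $t$ gives $T_{\mathbf n}(\omega(r))=0$. The two angles range over an open set, and hence $T_{\mathbf n}=0$.

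Since the domain is finite-dimensional, finitely many evaluations already give an injective map. The functions $T(F_a,F_{a'},F_b)$ are linear combinations of the $T_{\mathbf n}$. ∎

### C.2 Proof of Theorem 7

We first show that products of harmonics reach somewhat higher degrees.

**Lemma 15.** *Suppose that $S\ge5$ and $L'\le(4L+1)/3$, or that $S\ge3$, $L=1$ and $L'=2$. For generic $Y_{a,\ell}\in\mathcal Y_\ell$, with $a\le S$ and $\ell\le L$, and for each $\ell\le L'$, the products $Y_{a,\ell_1}Y_{a',\ell_2}$ with $\ell_1+\ell_2=\ell$ span $\mathcal Y_\ell$ on the cone.*

*Proof.* The condition is Zariski open, so one example suffices. In the second case, take a nonzero constant and a basis of $\mathcal Y_1$.

In the first case, take in degree $\ell$ the monomials in $t$ whose exponents lie in
$$\{0,\ 1,\ 2\ell,\ L-\ell,\ 3\ell-L\}\cap[0,2\ell].$$
If $\ell\le L$, the exponents $2\ell_1+0$ and $2\ell_1+1$ cover $[0,2\ell]$. If $\ell=L+e$ with $e\ge1$, then $\ell_1$ ranges over $[e,L]$, and these exponents cover $[2e,2L+1]$. For $0\le x<2e$, take $\ell_1=L-x$. Since $3e\le L+1$, we have $\ell_1\ge e$ and $x\le2\ell_1$. The exponents $(L-\ell_1)+0=x$ and $(3\ell_1-L)+2\ell_2=2\ell-x$ then cover the rest. ∎

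Next, we claim that for almost every choice of band $j$, the linear map
$$v\mapsto\big(T(F_a,F_{a'},v)\big)_{a,a'\in B_j} \tag{C.2}$$
is injective on spherical polynomials of degree at most $L_{j+1}$. Again one complex example suffices, since the real shells form a real form of the complex space.

Take $F_a=\sum_\ell\tau^\ell Y_{a,\ell}$, with the harmonics of Lemma 15, which applies by (2.1). Write $v=\sum_\ell\tau^\ell v_\ell$. Following the highest-weight reduction of [3], consider the coefficient of $e^{i(\ell\phi_3-\ell_1\phi_1-\ell_2\phi_2)}$, where $\ell=\ell_1+\ell_2$ and $\phi_i$ is the angle of $\omega_i$. A harmonic contributes no planar frequency exceeding its degree. Hence this coefficient is
$$\tau^{2\ell}\Big([Y_{a,\ell_1}Y_{a',\ell_2},v_\ell]+O\big(\tau\max_{\ell'}\|v_{\ell'}\|\big)\Big).$$
By Lemma 15 and the nondegeneracy of (A.1), the rescaled map is injective at $\tau=0$. It remains injective for small $\tau>0$, which proves the claim.

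In the first band, $F_a(\omega)=m_a+iv_a\cdot\omega$ with $m_a\in\mathbb R$ and $v_a\in\mathbb R^3$, for $a=1,2,3$. For coplanar directions,
$$\begin{aligned}T(F_1,F_a,F_b)=m_1m_am_b-\tfrac13\big[&m_1(v_a\cdot v_b)\,\omega_2\cdot\omega_3+m_a(v_1\cdot v_b)\,\omega_1\cdot\omega_3\\&+m_b(v_1\cdot v_a)\,\omega_1\cdot\omega_2\big].\end{aligned}$$
Almost surely, $m_1\ne0$ and the $v_a$ are linearly independent. We read off $m_1^3$, then the $m_a$, and then the Gram matrix of the $v_a$. Its Cholesky factor gives the first band of $f\circ R$ for some $R\in O(3)$. Solving (C.2) by least squares gives the remaining bands of $f\circ R$ in turn.

By Proposition 6, every step is a smooth function of the input near its true value. This proves the error bound. The bound on $N_\varepsilon$ follows from Lemma 4 with $m=3$, on an event of probability at least $0.9$ on which $C(f)$ is bounded and all $\|F_a\|\le K$. ∎

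### C.3 Proof of Proposition 8

The numbers $z_{\ell s}$ are pairwise distinct, by Siegel's theorem [23, §15.28]. The function $\mathrm j_\ell(zt)$ is a combination of $e^{izt}$ and $e^{-izt}$ whose coefficients are nonzero polynomials in $1/t$.

Dilate a generic triangle as in Appendix C.1. Each frequency $(z_1r_1+z_2r_2+z_3r_3)/K$ then arises from only one triple of basis functions. Hence $A_3(f)$ determines every $T(Y_{\ell_1s_1},Y_{\ell_2s_2},Y_{\ell_3s_3})$.

Degrees $0$ and $1$ are recovered as in Appendix C.2. For large $K$, every degree $\ell\le0.9K$ occurs at least five times, and no degree exceeds $K$. Each degree $\ell\ge2$ is therefore determined by the lower ones, through (A.1) and Lemma 15 with $L=\min\{\ell-1,\lfloor0.9K\rfloor\}$ and $L'=\ell$. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Proposition 9

We need a local sampling inequality. Its proof uses a Gaussian multiplier, as in [21].

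**Lemma 16.** *Let $x\in\mathbb R^n$, $n\le3$, and $H\ge10$. Let $u$ be holomorphic on $\{|\operatorname{Re}z_i-x_i|\le H,\ |\operatorname{Im}z_i|\le H\}$, with $|u(z)|\le\exp(2.9\sum_i|\operatorname{Im}z_i|)$. If $|u|\le\tau$ at the points of $\frac\pi3\mathbb Z^n$ in this set, then $|u(x)|\le CH^3(\tau+e^{-H/20})$.*

*Proof.* For $n=1$, we may assume that $x$ is not a lattice point. Integrate
$$\frac{u(z)\,e^{-(z-x)^2/20H}\,\sin3x}{(z-x)\sin3z}$$
around the square, with its vertical sides moved inward to pass midway between lattice points. The integral is $O(e^{-H/20})$. The residue at $x$ is $u(x)$, and each of the $O(H)$ other residues has modulus at most $\tau$. For $n>1$, apply this in one variable at a time. ∎

We have $A_1=0$. On $I_J$, the autocorrelation $A_2$ is a trigonometric polynomial in $|k|$, and we record its $O(W)$ coefficients.

For $A_3$, only triangles whose longest side lies in $I_J$ matter. Up to congruence and order, these are
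$$k_1=(x_1,0),\quad k_2=(-x_2,-x_3),\quad k_3=-k_1-k_2,\qquad x_3\ge0,\quad|k_2|\le|k_3|\le x_1, \tag{D.1}$$
with $x_1\in I_J$. For fixed $x_1$, this region has area $(\pi/6-\sqrt3/8)x_1^2<0.3071x_1^2$.

Divide it into *cells* $\{|k_2|\in I_j,\ |k_3|\in I_{j'}\}$. On a cell, $A_3$ equals the real-valued function $U_{jj'}$ obtained by using formula (2.2) for the bands $J,j,j'$. This function extends analytically beyond the cell. It is linear in the top band if $j'<J$, and has degree at most three otherwise.

In polar coordinates on any plane through the origin, formula (2.2) is a combination of the functions
$$e^{i(\xi r+\mu\phi)},\qquad|\xi|<1,\quad|\mu|\le L_j, \tag{D.2}$$
with coefficients of total size at most $K^C$. Fix a small constant $\eta>0$, and then a much smaller constant $\eta'>0$.

*Cells with $K_j\ge\eta K$.* Within distance $O(W)$ of the band, the phase in (D.2) has gradient of length at most $\sqrt{1+L_j^2/r^2}=\sqrt2+o(1)$. On the complex $O(W)$-neighborhood of such a point, it is holomorphic with second derivatives $O(1/(\eta K))$. Since $W=o(K)$, its imaginary part is at most $1.45|\operatorname{Im}k|$ in modulus. The same holds for the other two sides. As $\sum_i|\operatorname{Im}k_i|\le2\sum_i|\operatorname{Im}x_i|$, we obtain
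$$|U_{jj'}(x)|\le K^C\exp\Big(2.9\sum_i|\operatorname{Im}x_i|\Big).$$
Record $U_{jj'}$ at the points of $\frac\pi3\mathbb Z^3$ within $\ell^\infty$-distance $\eta'W$ of its cell. Lemma 16, applied to the difference between $f$ and $f'$, gives the required bound on that cell.

The enlarged cells cover any point at most four times. They overlap only where $|k_2|$ or $|k_3|$ is within $O(\eta'W)$ of the endpoint of a band, which is a set of volume $O(\eta'K^2W)$. The number of recorded values is therefore at most
$$(3/\pi)^3\big(0.3071+O(\eta')+o(1)\big)K^2W\le0.85D .$$
Those with $j'=J$ have both $x_1$ and $|k_3|$ within $O(W)$ of $K$, so there are $O(KW^2)$ of them.

*Cells with $K_j<\eta K$.* Use the coordinates $(x_1,r,\phi)$, where $k_2=r(\cos\phi,\sin\phi)$. Cover $I_J\times I_j\times[0,2\pi]$ by $O(1+K_j/W)$ boxes with sides $W$, $W$ and $\min\{1,W/K_j\}$. On a box, $|k_3|$ is comparable to $K$ and varies by $O(W)$. Hence the box meets $O(1)$ cells.

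Consider the concentric polydisc whose radii are four times these sides. The factor belonging to $k_2$ is entire in $(r,\phi)$. On the polydisc, all three phases (D.2) are holomorphic with imaginary parts $O(W)$. Thus $|U_{jj'}|\le e^{CW}$ there, with $C$ independent of $\eta$. By Cauchy's estimates, the Taylor polynomial of a suitable degree $O(W)$ approximates $U_{jj'}$ on the box to within $e^{-W}$. Record its $O(W^3)$ coefficients. Summing over the $O(K/W)$ bands gives $O(\eta K^2W+KW^2)\le0.05D$ numbers.

Finally, suppose that $j'=J$. The identity $|k_3|^2=x_1^2+2x_1r\cos\phi+r^2$ confines $\phi$ to two arcs of length $O(W/K_j)$. This leaves $O(1)$ boxes for each $j$, and hence $O(KW^2)$ nonlinear functions. ∎

### D.2 Proof of Lemma 10

Let $\Delta_I$ be the $m\times m$ minors of $d\Psi$, indexed by the sets $I$ of $m$ coordinates. They have degree at most $2m$. Let $\Delta$ be the one of largest Gaussian $L^2$ norm $H>0$, and suppose that it belongs to the first $m$ coordinates. By (A.4), $|\Delta_I(x)|\le e^{Cn}H$ for $|x|\le3\sqrt n$.

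Let $B$ be the ball of radius $2\sqrt n$. We bound the volume of $\Psi(B)$ by selecting one point in each fiber, an idea of Yomdin [24]. Choose a regular value $x_0$, with $|x_0|\le1$, of the map
$$(x,\mu)\mapsto x-d\Psi(x)^T\mu,\qquad \mu\in\mathbb R^m .$$
Its preimage $\mathcal Z$ is an $m$-dimensional manifold, defined by $n$ equations of degree at most three.

Let $y\in\Psi(B)$ be a regular value of $\Psi$. A point of $\Psi^{-1}(y)$ nearest to $x_0$ has $|x|\le3\sqrt n$, and it lifts to $\mathcal Z$ by Lagrange multipliers. By Bézout's bound, a regular value of the projection $x_I:\mathcal Z\to\mathbb R^m$ has at most $3^n$ preimages. Sard's theorem and the area formula now give
$$\operatorname{vol}\Psi(B)\le\sum_I\int_{\mathcal Z\cap\{|x|\le3\sqrt n\}}|\Delta_I|\,|dx_I|\le2^ne^{Cn}H\,3^n(6\sqrt n)^m\le e^{C'n}H .$$

Suppose that $E$ has Gaussian measure greater than $1/4$. By (A.4), there is a set $E'\subset E\cap B$ of Gaussian measure at least $1/8$ on which $|\Delta|\ge(Cm)^{-2m}H\ge e^{-Cn}H$. Its Lebesgue measure is also at least $1/8$.

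The map $x\mapsto(\Psi(x),x_{m+1},\dots,x_n)$ has Jacobian $\Delta$, and it is at most $3^m$-to-one on $E'$. Over each value of $\Psi$, the image of $E'$ lies in $2^n$ balls of radius $\varepsilon_1\sqrt n$ in $\mathbb R^{n-m}$. Therefore
$$\tfrac18e^{-Cn}H\le3^m\operatorname{vol}\Psi(B)\,2^n(C\varepsilon_1)^{n-m}.$$
This fails when $\varepsilon_1$ is a small enough absolute constant. ∎

### D.3 Proof of Theorem 11

Since $N\ge1$, we may assume that $\sigma\ge K^C$. With probability $1-o(1)$, all shells have norm at most $K$, and those in the top band have norm at most $2$. Call such a volume bounded.

Condition on the lower bands and on the linear functions of Proposition 9. The top band is then a fixed vector plus $x/(L_J+1)$, where $x$ is a standard Gaussian vector in a subspace of dimension $n\in[0.1D,D]$. The other functions form a map $\Psi(x)$ of degree at most three, with $m=O(KW^2)\le n/\log n$ components. Adding a generic small multiple of $(x_1,\dots,x_m)$ gives it rank $m$ somewhere. We take this multiple so small, depending on $K$ and $\sigma$, that the terms in $\tau$ in Proposition 9 are negligible in Lemma 5.

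Let $\Xi(f)$ consist of the conditioning data and $\Psi(x)$. Draw $f'$ from the conditional law of $f$ given $\Xi(f)$, conditionally independently of $f$. Then $f'$ is also a random volume. If both are bounded, Proposition 9 and Lemma 5 give
$$\mathrm{TV}^2\le NK^C(\sigma^{-8}+e^{-cW}\sigma^{-6}).$$
Suppose that the right side is at most $1/64$, and that some estimator has error at most $\varepsilon_0$ with probability $3/4$. Apply this estimator to a micrograph of $f'$. Its output is within $\varepsilon_0$ of $f$ with probability at least $5/8-o(1)$, although it depends only on $\Xi(f)$ and on auxiliary randomness.

We can therefore fix that randomness and the conditioning data so that the following set $E$ has measure greater than $1/4$: the set of $x$ for which $f$ is bounded and the estimate succeeds. On each fiber of $\Psi$ the estimate is fixed. If the fiber meets $E$, the top band of the estimate has root mean square norm at most $3$, so its $O(3)$-orbit is covered by $(CK/\varepsilon_0)^3$ balls of radius $\varepsilon_0$ in that norm. Thus $E$ meets the fiber within at most $2^n$ balls of radius $2\varepsilon_0\sqrt D\le7\varepsilon_0\sqrt n$. For $\varepsilon_0=\varepsilon_1/7$, this contradicts Lemma 10. ∎

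### D.4 Proof of Theorem 12

For functions on $\mathbb B$ of norm at most $2$, the autocorrelation $A_3$ is entire in the coordinates (D.1), and is bounded by $C\exp(2\sum|\operatorname{Im}x_i|)$. Sample it on the lattice $\frac\pi{2.1}\mathbb Z^3$, within distance $\eta K$ of the region (D.1) with $x_1\le K$, for a small constant $\eta$. Sample $A_2$ in the same way, and record $A_1$. Since $(0.3071/3)(2.1/\pi)^3<0.031$, this gives at most $0.032K^3$ real numbers. By Lemma 16, after rescaling, two functions with equal samples satisfy $\delta_m\le e^{-cK}$ for $m\le3$.

Let $V$ be the span of the real eigenfunctions of $1_{\mathbb B}\mathcal L1_{\mathbb B}$ with eigenvalue at least $1/2$, and let $P$ be the orthogonal projection onto $V$. By Landau's theorem [18],
$$n=\dim V=\big(2/(9\pi)+o(1)\big)K^3>0.07K^3 .$$
The samples of $f+h$ thus define a continuous map from the sphere $\{h\in V:\|h\|=\varepsilon\}$ to $\mathbb R^k$, with $k\le n/2$.

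Gromov's waist theorem [14] provides a fiber whose neighborhoods have at least the measure of the corresponding neighborhoods of an equator of codimension $k$. At angular radius $\pi/3$, this measure is at least $1/3$, by Markov's inequality. A cap of radius $\pi/3+\pi/12$ has measure at most $e^{-cn}$. Hence the fiber contains $e^{cn}$ points at mutual angles at least $\pi/12$. For these points, the vectors $P\mathcal L(f+h)$ are $\varepsilon/8$-separated.

Fix one of them, and put $f_1=f+h_1$. The vectors $P\mathcal L(f_1\circ\gamma)$ can be covered by $K^C$ balls of radius $K^{-2}$. Indeed, they have norm below $K^{-2}$ when the translation part of $\gamma$ is longer than $K^{10}$, by the decay of the kernel of $\mathcal L$. Otherwise, they depend on $\gamma$ with Lipschitz constant $K^C$.

When its radius is increased by $\varepsilon/20$, each ball contains at most one of the separated vectors. Some point $h_0$ therefore avoids all the enlarged balls, and $f_0=f+h_0$ has the required properties. ∎

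## Appendix E. Proofs for Section 5

### E.1 Proof of Proposition 13

The argument does not use the ordering of the $\alpha_i$, so we take $i=4$, fix $a_4=b$, and write $\Phi=\Phi_{4,b}$. For each $\mathbf a$, let $\kappa_i$ be the covariance of $F_{a_i}$, and let $d_i\asymp M^2$ be the dimension of $\mathcal H_{a_i}$.

*The expectation.* By (A.2),
$$\mathbb E\,T_{\mathbf a}(F_{a_1},F_{a_2},F_{a_3},v)^2=\sum_\ell\lambda_\ell\|v_\ell\|^2,$$
where
$$\lambda_\ell=\int_{SO(3)}P_\ell(\omega_4\cdot R\omega_4)\prod_{i\le3}\kappa_i(\omega_i\cdot R\omega_i)\,dR .$$
We claim that, uniformly in $\mathbf a$ and in the degrees $\ell$ of $\mathcal H_b$,
$$\lambda_\ell\asymp M^{-3}. \tag{E.1}$$
No two of the $\omega_i$ are parallel. Hence, of any two of them, a rotation $R$ moves at least one by an angle comparable to the distance from $R$ to the identity. Outside a fixed neighborhood of the identity, (A.3) shows that two of the factors $\kappa_i$ are $O(M^{-1})$, while the third has integral $O(M^{-3/2})$. This region contributes $o(M^{-3})$.

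Inside the neighborhood, write $R=\exp(X/M)$ with $X\in\mathbb R^3$. The integrand is dominated by the integrable function
$$C(1+|X|)^{-3}\sum_{i\le3}(1+|X\times\omega_i|)^{-3/2}.$$
Consider any sequence with $M\to\infty$ along which the directions converge, $\pi a_i/M\to\rho_i$ and $\ell/M\to u\le\rho_4$. Let $\mu_i$ be uniform on the disc of radius $\rho_i$ in $\omega_i^\perp$, and let $\nu$ be uniform on the circle of radius $u$ in $\omega_4^\perp$. By Appendix A.1 and Fourier inversion, $M^3\lambda_\ell$ converges to a positive multiple of $\int p\,d\nu$, where $p$ is the density of $\mu_1*\mu_2*\mu_3$.

This density is continuous, because its Fourier transform is integrable. It is log-concave, and hence positive in the interior of the Minkowski sum of the three discs. That sum has the origin in its interior, and it contains $(\rho_1+\rho_2+\rho_3)e_3$, where $e_3$ is the unit normal to $\Pi$. Since $u\le\rho_4<\rho_1+\rho_2+\rho_3$, we have $p(ue_3)>0$. As $ue_3$ lies in the support of $\nu$, the limit is finite and positive. Compactness gives (E.1).

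There are order $M^3$ quadruples, and so
$$cI\preceq\mathbb E\,\Phi^*\Phi\preceq CI. \tag{E.2}$$

*Norms of a single tensor.* Let $\tau_{\mathbf a}=T_{\mathbf a}/\sqrt{d_1d_2d_3}$, regarded as a tensor with four indices. By (E.1), its squared Hilbert–Schmidt norm is at most $C/M$. We claim that every division of its indices into two nonempty sets gives a matrix of squared operator norm at most $CM^{-3}$.

For a division into three and one, this is (E.1), with the roles of the sides permuted if necessary. For a division into two and two, the matrix of $T_{\mathbf a}$ factors through two maps of the form
$$Q:\ u\otimes v\mapsto u(R\omega_1)v(R\omega_2)\in L^2(SO(3)).$$
The operator $QQ^*$ is a convolution with kernel $d_1d_2\kappa_1\kappa_2$. Splitting the integral as above gives
$$\int|\kappa_1(\omega_1\cdot R\omega_1)\,\kappa_2(\omega_2\cdot R\omega_2)|\,dR\le C(M^{-3}\log M+M^{-5/2}).$$
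Thus $\|Q\|^2\le CM^{3/2}$, and the matrix of $\tau_{\mathbf a}$ has squared norm at most $CM^{-6}M^3$, as claimed.

*Concentration.* Let $g^i$ be the standard Gaussian vector that collects the rescaled coefficients of all shells in $S_i$. Since the sets $S_i$ are disjoint, $g^1,g^2,g^3$ are independent. For $i\le3$ and $a\in S_i$, let $\Phi^{i,a}$ consist of the rows of $\Phi$ with $a_i=a$.

We apply (A.6) to $\Phi^{i,a}$, with $p=\lceil20\log M\rceil$. The matrix $X_U$ is block diagonal, with one block for each choice of the shells $(a_{i'})_{i'\notin U}$. If $U$ is empty, each block is a single row that lists the entries of some $\tau_{\mathbf a}$. Otherwise, each block is a stack of $O(M^2)$ of the matrices just bounded, because $a_i$ is fixed. In both cases $\|X_U\|^2\le C/M$. Therefore
$$\|(\Phi^{i,a})^*\Phi^{i,a}\|_{L^p}\le Cp^3/M. \tag{E.3}$$

Let $\Gamma_i=\mathbb E[\Phi^*\Phi\mid g^1,\dots,g^i]$. Then $\Gamma_i=\sum_{a\in S_i}Y_{i,a}$, where
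$$Y_{i,a}=\mathbb E[(\Phi^{i,a})^*\Phi^{i,a}\mid g^1,\dots,g^i].$$
Given $g^1,\dots,g^{i-1}$, these matrices are independent, since they involve different shells of $S_i$. Their sum has conditional mean $\Gamma_{i-1}$, and each satisfies (E.3) by Jensen's inequality. Applying (A.5) conditionally, and then Minkowski's inequality, gives
$$\|\Gamma_i-\Gamma_{i-1}\|_{L^p}\le Cp^{7/2}M^{-1/2}.$$
Sum over $i\le3$ and use Markov's inequality. With probability at least $1-M^{-20}$,
$$\|\Phi^*\Phi-\mathbb E\,\Phi^*\Phi\|\le C(\log M)^{7/2}M^{-1/2}.$$
Together with (E.2) and a union bound over the $O(M)$ maps $\Phi_{i,b}$, this proves the proposition. ∎

### E.2 Proof of Theorem 14

Choose $J_0$ so large that, with probability at least $1-\delta/3$, the conclusion of Proposition 13 holds at all scales used by the algorithm, and every shell in the sets $S_i$ has norm at most $2$. This is possible because the failure probabilities are summable.

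The triangles of Step 2 involve only the first $J_0$ bands. Hence there is a number $C_0$, independent of $K$, that bounds both the constant of Theorem 7 for these bands and the norms of their shells, with probability at least $1-\delta/3$. We work on the intersection of these two events.

Suppose that all inputs have accuracy $\eta\le1/C_0$. Rotating the initial estimate rotates all later ones in the same way, so we may assume that it is aligned with $f$. Put
$$E(M)^2=\sum_{a\le M}\|\tilde F_a-F_a\|^2 .$$
Initially, $E\le C(\delta)\eta$.

Consider one pass of Step 3, and assume that $E=E(M)\le M^{-7}$. Let $\tilde\Phi_b$ be the estimated version of $\Phi_{4,b}$. The bound $\|v\|_\infty\le CM\|v\|$ gives $\|\tilde\Phi_b-\Phi_{4,b}\|\le CM^6E$. Thus, for large $J_0$, the least singular value of $\tilde\Phi_b$ is at least $c/2$. There are $O(M^4)$ equations in total, and so
$$\Big(\sum_{b\in S_4}\|\tilde F_b-F_b\|^2\Big)^{1/2}\le C\Big(\sum_{b\in S_4}\|(\tilde\Phi_b-\Phi_{4,b})F_b\|^2\Big)^{1/2}+CM^2\eta .$$
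Expand $(\tilde\Phi_b-\Phi_{4,b})F_b$ in the errors $h_a=\tilde F_a-F_a$. The terms containing two or more errors contribute at most $CM^6E^2\le CE$. For the terms containing one error, we regroup the equations according to the shell that carries it. Their contribution is at most
$$\sum_{i\le3}\Big(\sum_{a\in S_i}\|\Phi_{i,a}h_a\|^2\Big)^{1/2}\le CE,$$
by Proposition 13. We conclude that
$$E((1+\theta)M)\le C\big(E(M)+M^2\eta\big).$$

There are $O(\log K)$ passes. By induction, $E\le C(\delta)K^C\eta$ throughout, provided that this quantity is at most $K^{-7}$. For $K\ge K_0(\delta)$, it therefore suffices to take $\eta=\varepsilon K^{-C}$.

The algorithm uses $O(K^4)$ values of $A_3$ and $A_4$, all at polygons that are $w$-regular for $w\le c(\delta)$. Take $w=\eta K^{-C}$ in Lemma 4. By Chebyshev's inequality and a union bound, all these values have accuracy $\eta$ with probability at least $1-\delta/3$ once $N\ge(K/\varepsilon)^C\sigma^8$.

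Finally, the matrix entries in Step 3 are integrals over $SO(3)$ of polynomials of degree $O(K)$, which quadrature evaluates exactly with polynomially many operations. The least-squares problems also have polynomial size. ∎
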